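# Order-Optimal Bandwidth and Power for Subspace Tracking in Wireless Grid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the resources needed to track a $K$-dimensional principal subspace in an $N$-node wireless grid when measurements and communications share one timescale. For $K=1$, hierarchical subspace tracking is known to match the asymptotic error of Oja's rule with infinite-precision messages and $O(\log N)$ bandwidth and power. In the same free-space model, it is shown here that $O(\sqrt K)$ average bandwidth and power, independent of $N$, suffice to match centralized principal component analysis (PCA). This requires independent, identically distributed signals with an eigengap and finite eighth moments. For $q$-bit messages, a matching converse is proved. Coming within a factor $1+\zeta$ of the centralized error takes $\Theta(q^{-1}\sqrt K\log(1+1/\zeta))$ bandwidth and power in the worst case over real Gaussian signals with bounded condition number. The converse assumes $K\le N/2$ and covers all interactive methods whose transmission schedule is fixed in advance. All results are asymptotic in time.

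## I. INTRODUCTION

Many signal processing tasks begin by estimating the span of the $K$ leading eigenvectors of a covariance matrix. In a sensor network, each of $N$ nodes sees a single coordinate of each signal. The correlations that determine the subspace can then be learned only by communicating, which costs bandwidth and power.

Li, Scaglione, and Manton [2] distributed Oja's rule [3] by means of gossip, using many rounds of communication per measurement. Nokleby and Bajwa [1] removed this second timescale with hierarchical averaging [4]. For $K=1$ and infinite-precision messages, their method attains the asymptotic covariance of Oja's rule with $O(\log N)$ average bandwidth and power. Related network methods use aggregation trees [5] or have each node send a $K$-dimensional projection of each measurement [6]. Aggregation along trees [7] suggests that the logarithm is avoidable on ideal links, but its cost is linear in $K$, and on finite-rate links rounding errors accumulate along the tree. In the centralized setting, iterate averaging improves on Oja's rule [8], [9]. Communication lower bounds are known for a correlation between two parties [10] and for covariance estimation with split features [11], but they do not account for wireless geometry.

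We propose *balanced subspace tracking* and strengthen the result of [1] in three ways.

1. **Resources.** Under free-space path loss, average bandwidth and power are $O(\sqrt K)$. For $K=1$ this replaces $O(\log N)$ by $O(1)$. For large $K$, a node sends far fewer than $K$ scalars per measurement (Theorem 1).
2. **Accuracy.** Given an eigengap and finite eighth moments, the asymptotic error covariance on ideal links is that of centralized PCA, which is never larger than that of Oja's rule. On finite-rate links, the excess decays exponentially in the bit rate, even with one-bit messages (Theorem 2).
3. **Optimality.** On finite-rate links with $K\le N/2$, no method with a predetermined schedule improves on these resources by more than a constant factor, in the worst case over real Gaussian signals with bounded condition number (Theorem 3 and Corollary 1).

As in [1], the limit in time is taken for each fixed network. We do not optimize the transient, which depends on $N$. The update delay and the memory of our method also grow, sublinearly, with time.

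## II. PRELIMINARIES

### A. System Model and Problem Formulation

We adopt the network model of [1]. There are $N=4^R$ nodes on a square grid of spacing $N^{-1/2}$; Remark 1 covers other square grids. In slot $t$ and band $b$, node $n$ may send one message with power $P_n(t,b)$. A transmit radius $\varrho$ costs power $\gamma\varrho^\alpha$, where $\alpha\ge2$ and $\alpha=2$ is free space. (The formula printed in [1] interchanges radius and power. We use the path-loss law of [4], on which the bounds of [1] rest.) A node receives a message exactly when it lies within the radius of the sender and of no other sender in that slot and band. Let
$$P_0=\gamma N^{1-\alpha/2}$$
be the power spent when every node transmits once to its nearest neighbors. In free space, $P_0=\gamma$ is a constant.

On *ideal links* a message is a scalar, as in [1]. On *finite-rate links* it consists of $q\ge1$ bits. With $B(t)$ the number of bands in use in slot $t$, the resource metrics are
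$$B_{\rm avg}=\limsup_{T\to\infty}\frac1T\sum_{t\le T}B(t),\qquad P_{\rm avg}=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_{b,n}P_n(t,b).$$

The signals $s_t$, in $\mathbb R^N$ or $\mathbb C^N$, are i.i.d. with mean zero, and node $n$ observes $s_t(n)$ in slot $t$. Their covariance $C$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $v_j$. We assume $g=\lambda_K-\lambda_{K+1}>0$ and write $\Pi=\sum_{j\le K}v_jv_j^H$ and $\Pi^\perp=I-\Pi$.

A *tracker* has a schedule $\{P_n(t,b)\}$ that is fixed in advance. Its messages are arbitrary functions of the sender's measurements so far, the messages it has received, and random seeds, which may be shared. From the same information, node $n$ outputs the $n$th row, of norm at most one, of an $N\times K$ matrix $\hat V_t$. The error and the scaled error covariance are
$$e_t=\tfrac12\|\hat V_t\hat V_t^H-\Pi\|_F^2,\qquad \Gamma_t=t\,E[\Pi^\perp\hat V_t\hat V_t^H\Pi^\perp].$$
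If $\hat V_t$ has orthonormal columns, then $\operatorname{tr}\Gamma_t=tE[e_t]$. For $K=1$, $\Gamma_t$ is the scaled error covariance of [1] without the error component along $v_1$, which is of second order.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and logarithms are binary.

### B. Review of Centralized PCA and Oja's Rule

For $j\le K$, let $G_j=\sum_{l>K}v_lv_l^H/(\lambda_j-\lambda_l)$. We need the following standard perturbation bounds.

**Lemma 1:** Let $\Delta$ be Hermitian, and let $\hat\Pi$ project onto $K$ leading eigenvectors of $C+\Delta$. Then
$$\|\hat\Pi-\Pi\|_F\le 2\|\Delta\|_F/g,\qquad \|\Pi^\perp\hat\Pi v_j-G_j\Delta v_j\|\le4\|\Delta\|_F^2/g^2 .$$

*Proof:* Expanding in the basis $\{v_j\}$ and using $\operatorname{tr}[(C+\Delta)(\hat\Pi-\Pi)]\ge0$ gives
$$\tfrac g2\|\hat\Pi-\Pi\|_F^2\le\operatorname{tr}[C(\Pi-\hat\Pi)]\le\operatorname{tr}[\Delta(\hat\Pi-\Pi)].$$
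The first bound follows by Cauchy–Schwarz. Since $\hat\Pi$ commutes with $C+\Delta$, we have $(\lambda_jI-C)\hat\Pi v_j=(\Delta\hat\Pi-\hat\Pi\Delta)v_j$. Multiplying by $G_j$ gives
$$\Pi^\perp\hat\Pi v_j=G_j\Delta v_j+G_j[\Delta(\hat\Pi-\Pi)-(\hat\Pi-\Pi)\Delta]v_j,$$
and $\|G_j\|\le1/g$. ∎

Centralized PCA uses the eigenvectors of the sample covariance of all $t$ signals. Its scaled error covariance tends to
$$\Gamma_{\rm pca}=\sum_{j\le K}G_j\,E\big[|v_j^Hs_t|^2s_ts_t^H\big]\,G_j. \tag{1}$$
For real Gaussian signals, PCA is the maximum likelihood estimator, and $\Gamma_{\rm pca}=\sum_{j\le K}\lambda_jG_jCG_j$ [12].

This benchmark is more demanding than that of [1]. Take $K=1$ and step size $c/t$ with $2cg>1$. On the orthogonal complement of $v_1$, set $A=cG_1^{-1}-I/2$ and $\Sigma=G_1^{-1}\Gamma_{\rm pca}G_1^{-1}$. The asymptotic covariance of Oja's rule solves $A\Gamma_{\rm oja}+\Gamma_{\rm oja}A=c^2\Sigma$ [13, Ch. 10]. By substitution, $X=\Gamma_{\rm oja}-\Gamma_{\rm pca}$ solves
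$$AX+XA=(cI-G_1)\Sigma(cI-G_1).$$
Since $A\succ0$, it follows that $\Gamma_{\rm oja}\succeq\Gamma_{\rm pca}$. If $\Sigma$ is nonsingular, equality forces $\lambda_2=\dots=\lambda_N$.

### C. Review of Hierarchical Averaging and Randomized Rounding

Hierarchical averaging [4] partitions the grid, at each layer $\ell=0,\dots,R$, into cells of $2^\ell\times2^\ell$ nodes. Representatives of the cells broadcast partial sums up this hierarchy. In free space, each layer costs a constant amount of bandwidth and energy, which accounts for the logarithm in [1]. We keep the cells but replace the broadcasts by nearest-neighbor relaying.

To quantize, we use norm-scaled randomized rounding, as in [14]. Regard a real or complex vector $x$ of length $L$ as $d$ real numbers, where $d=L$ or $2L$. Given integers $r,k\ge1$, let $2^p$ be the smallest power of two that is at least $\max\{\|x\|/\sqrt d,\,2^{-k}\}$. Round each real number, independently and without bias, to an adjacent multiple of $2^{p-r}$. We call the result a *packet of resolution $r$*.

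**Lemma 2:** Let $a^2=\|x\|^2/L+2\cdot4^{-k}$. Given $x$, the $L$ rounding errors are independent, with mean zero, variance at most $4^{-r}a^2$, and modulus at most $a$. Apart from $p$, the packet can be encoded in $2L(r+4)$ bits.

*Proof:* Each real error has modulus at most $2^{p-r}$ and variance at most $4^{p-r}/4$. Also, $4^p\le4(\|x\|^2/d+4^{-k})$. This proves the first claim. In units of $2^{p-r}$, the packet is an integer vector of $\ell_1$-norm at most $d(2^r+1)$. The number of such vectors is at most
$$2^d\binom{d(2^r+2)}{d}\le\big(2e(2^r+2)\big)^d\le2^{(r+4)d}.\qquad∎$$

## III. BALANCED SUBSPACE TRACKING

The expensive operation in subspace tracking is the computation of $\sum_\tau s_\tau(s_\tau^HU)$ for an $N\times K$ matrix $U$. We reduce its cost in three ways.

- Cells of about $K$ nodes pool their raw measurements before forming inner products. This is analogous to blocking in matrix multiplication [15].
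- The role of representative rotates among the nodes, as in recursive-halving reduction [16].
- Resolution increases up the hierarchy. Rounding variances then form a geometric series, while the rotation spreads the extra bits over many nodes.

We also use two independent roundings to keep products unbiased [17], and a one-step correction of a rough estimate [18, Sec. 5.7] in place of Oja's iteration.

Divide time into blocks $k=k_0,k_0+1,\dots$, where $k_0$ depends only on $N$ and $K$. Block $k$ has $m_k=Nk^6$ slots and is split into $N$ segments of length $L=k^6$. Index the segments by grid positions $\sigma$. For segment $\sigma$, the *representative* of a layer-$\ell$ cell is its unique node whose coordinates are congruent to $\sigma$ modulo $2^\ell$. Let $h=\lceil\log_4K\rceil$, so that $\sqrt K\le2^h<2\sqrt K$.

Block $k$ is processed while block $k+1$ arrives. At that point, all nodes share a rough covariance estimate $\tilde C_k$, with $\tilde C_{k_0}=0$. By a common rule they compute an orthonormal matrix $U_k$ of its $K$ leading eigenvectors, and they set $\Pi_k=U_kU_k^H$. Measurements of modulus above $2^k$ are replaced by zero. The following steps are then carried out for every segment.

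1. **Pool.** Each node forms two independent packets of resolution $r$ from its $L$ measurements and sends both to its layer-$h$ representative. If $K=1$, this step is omitted and both copies are the exact measurements.
2. **Sum.** From the first copies, each layer-$h$ representative computes its cell's contribution to $s_\tau^HU_k$ for every $\tau$ in the segment. This gives $K$ vectors of length $L$. For $\ell=h+1,\dots,R$, each layer-$(\ell-1)$ representative sends its $K$ vectors, as packets of resolution $r+\ell-h$, to its layer-$\ell$ representative, which adds them.
3. **Return.** The layer-$R$ representative rounds the $K$ totals with resolution $r$. This yields row vectors $\hat y_\tau$, which are passed down unchanged, layer by layer, to the layer-$h$ representatives.
4. **Multiply.** Write the second copies as $s_\tau+z_\tau$. Each layer-$h$ representative computes the contribution of its cell and segment to
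$$W_k=\frac1{m_k}\sum_{\tau\in\text{block }k}(s_\tau+z_\tau)\,\hat y_\tau .$$

These contributions and the first $k^4$ signals of the block are rounded to multiples of $2^{-k}$ and relayed to all nodes. The sample covariance of those signals is $\tilde C_{k+1}$. Every node then computes
$$\hat C_k=\tilde C_k+\Pi_k^\perp W_kU_k^H+U_kW_k^H\Pi_k^\perp,\qquad \bar C_k=\frac1{T_k}\sum_{i=k_0}^km_i\hat C_i, \tag{2}$$
where $T_k=\sum_{i=k_0}^km_i$. During block $k+2$, the estimate $\hat V_t$ is an orthonormal matrix of $K$ leading eigenvectors of $\bar C_k$. On ideal links, all rounding is omitted. The method needs no step size and no knowledge of the spectrum.

We first bound its resources.

**Theorem 1:** With $c_0=2320$, balanced subspace tracking on finite-rate links satisfies
$$B_{\rm avg}\le c_0\frac rq\sqrt K,\qquad P_{\rm avg}\le c_0\frac rq\sqrt K\,P_0. \tag{3}$$
On ideal links, (3) holds with $r/q$ replaced by $1$.

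*Proof:* Give the node at position $(x,y)$ the color $x+2y \bmod 5$. A node and its four neighbors have distinct colors. Hence every node can send one message to its neighbors using five bands and total power $P_0$. It remains to count what each node sends.

Suppose several nodes each have one bundle of packets to deliver, all with the same displacement $\delta\in\mathbb Z^2$. Move the bundles in lockstep, first horizontally and then vertically. This takes $\|\delta\|_1$ hops, and each node forwards at most one bundle per hop. We apply this to one displacement at a time, for all segments together. Note that each node is a layer-$\ell$ representative for exactly $N4^{-\ell}$ segments.

Step 1 has fewer than $4^{h+1}$ displacements, each of length less than $2^{h+1}$, with bundles of $2N4^{-h}$ packets. It costs at most $16\cdot2^hN$ packets per node.

At layer $\ell$, each of Steps 2 and 3 uses the nonzero displacements in $\{0,\pm2^{\ell-1}\}^2$. Their lengths sum to $6\cdot2^\ell$, and the bundles have $KN4^{-\ell}$ packets. Each of the two steps therefore costs $6KN2^{-\ell}$ packets per node at that layer.

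Since $m_k=NL$, the number of scalars per node and per slot is at most
$$16\cdot2^h+12K\sum_{\ell>h}2^{-\ell}\le44\sqrt K .$$
By Lemma 2, the corresponding number of bits is at most
$$2\Big[44\sqrt K(r+4)+6K\sum_{\ell>h}(\ell-h)2^{-\ell}\Big]\le464\,r\sqrt K .$$

The remaining traffic is negligible for fixed $N$ and $K$. Measurements are bounded by $2^k$, so each exponent $p$ fits in a fixed field of $O(\log k)$ bits, and each number relayed to all nodes fits in $O(k)$ bits. A block has $O(1)$ exponents and $O(k^4)$ such numbers. Including padding to whole messages, this is $O(k^5)=o(m_k)$ bits.

Finally, the number $H$ of hops per block does not depend on $k$. Give each hop a share of $m_k$ slots proportional to its load, rounded up. This takes at most $m_k+H\le m_{k+1}$ slots if $k_0\ge H$, so processing ends on time. Multiplying the counts above by five bands, or by $P_0$, gives (3). ∎

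We turn to convergence. Let $D=0$ if $K=1$, and let $D$ be the diagonal part of $C$ otherwise.

**Theorem 2:** Suppose $g>0$ and $E\|s_t\|^8<\infty$. Under balanced subspace tracking, $e_t\to0$ with probability 1. On ideal links, $\Gamma_t\to\Gamma_{\rm pca}$. On finite-rate links,
$$\Gamma_t\preceq\Gamma_{\rm pca}+4^{1-r}\lambda_1\sum_{j\le K}G_j(C+D)G_j+o(1). \tag{4}$$
For fixed $N$, $K$, and $r$, the $o(1)$ term is uniform over distributions with $E\|s_t\|^8$ and $1/g$ bounded.

*Proof:* Implied constants depend only on $N$, $K$, $r$, and these two bounds. Write $\|X\|_{L^p}=(E\|X\|^p)^{1/p}$ and $\epsilon=4^{-r}\le1/4$. Let $E_k$ denote expectation given the earlier blocks and the seeds used to process them. These determine $U_k$.

Within block $k$, $s_\tau$ denotes the truncated signal. Truncation changes moments of order at most four by $O(2^{-k})$. An average of $m$ i.i.d. centered terms with bounded fourth moments has $L^4$ norm $O(m^{-1/2})$. Hence $\Delta_k=\tilde C_k-C$ satisfies
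$$\|\Delta_k\|_{L^4}=O(k^{-2}). \tag{5}$$
Let $S_\sigma$ be the sample covariance of segment $\sigma$, and let $\Lambda=\max_\sigma\|S_\sigma\|+2N4^{-k}$. For the same reason, $S_\sigma\to C$ and $\Lambda\to\lambda_1$ in $L^4$.

*Decomposition of the noise.* Put $y_\tau=s_\tau^HU_k$ and write $\hat y_\tau=y_\tau+\sum_i\nu_\tau^{(i)}$. Here stage $i=0$ is the rounding of the first copies, stages $1\le i\le R-h$ are the roundings in Step 2, and stage $R-h+1$ is the rounding in Step 3. Then
$$m_k(W_k-E_kW_k)=\sum_\tau\big(s_\tau y_\tau-E_k[s_\tau y_\tau]\big)+\sum_\tau z_\tau y_\tau+\sum_i\sum_\tau(s_\tau+z_\tau)\nu^{(i)}_\tau. \tag{6}$$
Reveal the signals, then the second copies, then the stages in order. Given what was revealed before it, each sum over $\tau$ in (6) has independent, centered terms. In particular, all the terms are uncorrelated.

By Lemma 2 and induction over the stages, $\|z_\tau\|$ and $\|\nu^{(i)}_\tau\|$ are $O(\sqrt\Lambda)$. Also, $\sum_\tau\|s_\tau\|^2=O(m_k\Lambda)$. Every sum over $\tau$ after the first thus has conditional fourth moment $O(m_k^2\Lambda^4)$, and the first has fourth moment $O(m_k^2)$. Since $E\Lambda^4=O(1)$, the martingale differences $\Xi_k=(W_k-E_kW_k)U_k^H$ satisfy
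$$\|\Xi_k\|_{L^4}=O(k^{-3}). \tag{7}$$

*Accumulated rounding error.* Condition on $U_k$ and the signals. The factor $4^{-(\text{resolution})}$ at stage $i$ is $\epsilon_i=\epsilon4^{-i}$ for $i\le R-h$, and $\epsilon_{R-h+1}=\epsilon$. Thus $\sum_i\epsilon_i\le7\epsilon/3$. Set $\Lambda_i=\Lambda\prod_{i'<i}(1+\epsilon_{i'})$.

Fix a segment $\sigma$ and a column $u$ of $U_k$. We claim that, for each $\tau$ in the segment, the variances added to this column at stage $i$, summed over cells, are at most $\epsilon_i\Lambda_i$.

At stage 0, each measurement acquires variance at most $\epsilon\Lambda$, and the weights $|u(n)|^2$ sum to one. At stage $i\ge1$, let $u_Q$ be the restriction of $u$ to a cell $Q$. The vector rounded for $Q$ has expected mean square $u_Q^HS_\sigma u_Q$ plus the average variance accumulated so far in $Q$. Since $\sum_Q\|u_Q\|^2=1$, the expectations of the quantities $a^2$ in Lemma 2 sum over cells to at most
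$$\Lambda+\sum_{i'<i}\epsilon_{i'}\Lambda_{i'}=\Lambda_i .$$
The claim follows by induction.

Now let $\phi=U_k^Hv_j$, so that $\|\phi\|\le1$. The variance of $\nu_\tau^{(i)}\phi$ is also at most $\epsilon_i\Lambda_i$. For $i=0$ this holds because $\|U_k\phi\|\le1$, and for $i\ge1$ because the columns are rounded independently. Summing over stages,
$$E\big[\,|(\hat y_\tau-y_\tau)\phi|^2\;\big|\;U_k,\text{signals}\big]\le(e^{7\epsilon/3}-1)\Lambda\le4\epsilon\Lambda. \tag{8}$$

*Covariance of one block.* Multiply (6) by $\phi$ and consider the contributions of its three parts to $m_kE[\Xi_kv_jv_j^H\Xi_k^H]$.

- The first tends to $\Sigma_j=\operatorname{Cov}(s_ts_t^Hv_j)$, since $\Pi_k\to\Pi$ in $L^4$ by (5) and Lemma 1.
- The second vanishes if $K=1$. Otherwise, $z_\tau$ has conditional covariance at most $\epsilon(\operatorname{diag}S_\sigma+2\cdot4^{-k}I)$, and $|y_\tau\phi|^2$ averages to at most $\Lambda$ over a segment. The contribution is at most $\epsilon\lambda_1D+o(1)$.
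- Given $U_k$ and the signals, $z_\tau$ is independent of $\hat y_\tau$. By (8), the third is at most $4\epsilon\lambda_1(C+\epsilon D)+o(1)$.

Since $\epsilon+4\epsilon^2\le4\epsilon$, we obtain
$$m_kE[\Xi_kv_jv_j^H\Xi_k^H]\preceq\Sigma_j+4\epsilon\lambda_1(C+D)+o(1). \tag{9}$$
On ideal links, the left side tends to $\Sigma_j$.

*Cancellation of the rough estimate.* We have $W_kU_k^H=C\Pi_k+\Xi_k+O(2^{-k})$, also after the final rounding. Since $\Pi_k^\perp\tilde C_k\Pi_k=0$, we also have $\Pi_k^\perp C\Pi_k=-\Pi_k^\perp\Delta_k\Pi_k$. Substituting into (2),
$$\hat C_k-C=\Pi_k\Delta_k\Pi_k+\Pi_k^\perp\Delta_k\Pi_k^\perp+\Pi_k^\perp\Xi_k+\Xi_k^H\Pi_k^\perp+O(2^{-k}). \tag{10}$$
By (5) and (7), $\hat C_k-C$ has $L^4$ norm $O(k^{-2})$, and hence so does $\bar C_k-C$. The fourth moments are summable, so $\bar C_k\to C$ with probability 1. Lemma 1 then gives $e_t\to0$.

By Lemma 1, both $\Pi^\perp\Pi_k$ and $\Pi_k^\perp v_j$ are $O(\|\Delta_k\|)$. Since $G_j=G_j\Pi^\perp$, (10) yields
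$$G_j(\hat C_k-C)v_j=G_j\Xi_kv_j+O\big(\|\Delta_k\|^2+\|\Delta_k\|\|\Xi_k\|+2^{-k}\big).$$
The remainder has $L^2$ norm $O(k^{-4})$. Let $t$ lie in block $k+2$ and let $\hat\Pi=\hat V_t\hat V_t^H$. Averaging over blocks and applying Lemma 1 to $\bar C_k$,
$$\Big\|\Pi^\perp\hat\Pi v_j-\frac1{T_k}\sum_{i=k_0}^km_iG_j\Xi_iv_j\Big\|_{L^2}=O(k^{-4})=o(t^{-1/2}), \tag{11}$$
because $t\sim T_k=\Theta(k^7)$. Finally,
$$\Pi^\perp\hat\Pi\Pi^\perp=\sum_{j\le K}(\Pi^\perp\hat\Pi v_j)(\Pi^\perp\hat\Pi v_j)^H+(\Pi^\perp\hat\Pi\Pi^\perp)^2 .$$
The last term has norm at most $\|\hat\Pi-\Pi\|^4$, whose mean is $O(k^{-8})=o(1/t)$. The $\Xi_i$ are uncorrelated, and $\sum_jG_j\Sigma_jG_j=\Gamma_{\rm pca}$ because $G_jCv_j=0$. Combining (9) and (11) proves both claims about $\Gamma_t$. ∎

In the setting of [1], with $K=1$, $\alpha=2$, and ideal links, Theorems 1 and 2 give $B_{\rm avg}=O(1)$, $P_{\rm avg}=O(1)$, and $\Gamma_t\to\Gamma_{\rm pca}\preceq\Gamma_{\rm oja}$.

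**Remark 1:** If $\sqrt N$ is not a power of two, emulate a grid of side $2^R$, with $R=\lceil\log_4N\rceil$, by mapping each virtual coordinate $x$ to $\lfloor x\sqrt N/2^R\rfloor$. Each node hosts at most four virtual nodes. One carries its measurements and its row of $U_k$, and the others carry zeros. Virtual neighbors have equal or neighboring hosts, so only $c_0$ changes, by a factor of four. The lower bound below holds on every square grid.

## IV. OPTIMALITY

A single real number can encode any number of bits, so a converse for unrestricted trackers must concern finite-rate links. For budgets $B,P>0$, define
$$\rho=\frac{q\,\min\{B,\,P/P_0\}}{\sqrt K}.$$

**Theorem 3:** Let $K\le N/2$ and $\alpha\ge2$. Let $C_0$ be diagonal, with $K$ entries equal to $\lambda>1$ and the others equal to $1$. For real Gaussian signals, every tracker with $q$-bit messages, $B_{\rm avg}\le B$, and $P_{\rm avg}\le P$ satisfies
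$$\lim_{\delta\to0}\,\liminf_{t\to\infty}\sup_{\|C-C_0\|\le\delta}tE[e_t]\ \ge\ \Big(1+\frac1{2(4^{288\rho}-1)}\Big)\operatorname{tr}\Gamma_{\rm pca}(C_0). \tag{12}$$

The proof rests on two lemmas. The first limits the traffic across cell boundaries, in the spirit of transport capacity bounds [19]. A message *enters* a cell $Q$ if it is sent from outside $Q$ and received in $Q$. It *leaves* $Q$ if it is sent from $Q$ and received outside.

**Lemma 3:** Fix a schedule, a time $t$, and an integer $1\le w\le\sqrt N$. Let $\mathcal B=\sum_{\tau\le t}B(\tau)$, and let $\mathcal E$ be the total energy spent up to $t$. There is a partition of the grid into rectangular cells, with sides of at most $w$ nodes, for which
$$\sum_Q\#\{\text{messages entering or leaving }Q\}\le\frac{24N}w\min\{\mathcal B,\ \mathcal E/P_0\}.$$

*Proof:* Tile the grid with $w\times w$ squares, truncated at the border, using independent uniform horizontal and vertical offsets. A message that leaves one cell enters another, so it suffices to count entries and double the result.

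Fix a slot, a band, and a row of a cell $Q$. Suppose a sender to the right of all columns of $Q$ reaches a node in this row. Then its radius also covers every node further right in that row of $Q$. By the collision rule, the row receives at most one distinct message from such senders. The same holds on the other three sides, so the number of messages entering $Q$ is at most twice its number of rows and columns. There are at most $3\sqrt N/w$ strips in each direction. For every offset, the total number of entries is therefore at most $12N\mathcal B/w$.

Next, consider a transmission whose radius is $d$ grid spacings. It reaches nobody unless $d\ge1$, and it then costs $d^\alpha P_0/N\ge d^2P_0/N$. Averaged over offsets, the number of cells it enters is at most $(1+2d/w)^2-1\le8d^2/w$. Some offset thus gives at most $8N\mathcal E/(wP_0)$ entries. ∎

The second lemma limits what an interactive exchange reveals about correlations across a cut. Hadar *et al.* [10] bounded the information about one correlation linearly in the number of bits, and used common randomness to treat nonzero correlations. We need a bound that divides the bits among many correlations and remains informative at high rates.

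**Lemma 4:** Let $X_1,\dots,X_N\in\mathbb R^t$ be the coordinate sequences of $t$ i.i.d. centered Gaussian vectors. Suppose their covariance has unit diagonal and is at least $(1-\eta)I$, where $0<\eta<1$. Let $M$ be a function of the $X_n$ with at most $2^\beta$ values. Suppose each level set of $M$ is the product of a set in $(X_n)_{n\in Q}$ and a set in $(X_n)_{n\notin Q}$. Then there are $\mu_n\ge0$ with $\sum_n\mu_n\le\beta$ such that, for all $n\in Q$ and $j\notin Q$,
$$\operatorname{Var}\big(E[X_n^TX_j\mid M]\big)\le t\big(1-4^{-(\mu_n+\mu_j)/t}+3\eta\big).$$

*Proof:* Write $X_n=Y_n+\sqrt{1-\eta}\,Z_n$, where the $Z_n$ are independent standard Gaussian vectors, independent of $Y=(Y_n)$. Let $\mu_n$ be the mutual information $I(X_n;M\mid Y)$. The $X_n$ are independent given $Y$, so
$$\sum_n\mu_n\le I(X_1,\dots,X_N;M\mid Y)\le\beta .$$

Let $A_n=\operatorname{Cov}(X_n\mid Y,M)$. The differential entropy of $X_n$ given $(Y,M)$ is $\frac t2\log(2\pi e(1-\eta))-\mu_n$. Gaussian laws maximize entropy for a given covariance, so
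$$E\log\det A_n\ge t\log(1-\eta)-2\mu_n .$$
By the product structure, $X_n$ and $X_j$ remain independent given $(Y,M)$. Independence and the arithmetic–geometric mean inequality give
$$\operatorname{Var}(X_n^TX_j\mid Y,M)\ge\operatorname{tr}(A_nA_j)\ge t(\det A_n\det A_j)^{1/t}.$$
Removing $Y$ from the conditioning can only increase the expected conditional variance. By Jensen's inequality,
$$E\operatorname{Var}(X_n^TX_j\mid M)\ge t(1-\eta)^2\,4^{-(\mu_n+\mu_j)/t}.$$
The correlation of coordinates $n$ and $j$ is at most $\eta$ in modulus, so $\operatorname{Var}(X_n^TX_j)\le t(1+\eta^2)$. The law of total variance completes the proof. ∎

*Proof of Theorem 3:* Let $\mathcal S$ be the set of $K$ nodes with variance $\lambda$, and let $\mathcal A=\{(n,j):n\notin\mathcal S,\ j\in\mathcal S\}$. For small $\delta$, consider
$$C(\theta)=C_0+\sum_{(n,j)\in\mathcal A}\theta_{nj}(\mathbf e_n\mathbf e_j^T+\mathbf e_j\mathbf e_n^T),\qquad|\theta_{nj}|\le\delta,$$
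where the $\mathbf e_n$ are coordinate vectors. Then $\|C(\theta)-C_0\|\le N\delta$. Below, implied constants do not depend on $t$, $\delta$, or the seeds. We fix the seeds, and the resulting bound can then be averaged over them.

*Cuts.* Apply Lemma 3 with $w=\lfloor\sqrt{K/2+1}\rfloor$. This choice satisfies $w\ge\sqrt K/3$, $w^2\le K$, and $w^2-1\le K/2$.

Round the entries of $\hat V_t$ to multiples of $1/t$. This changes $\sqrt{tE[e_t]}$ by $O(t^{-1/2})$, so it suffices to treat the rounded estimate. For a cell $Q$, let $M_Q$ consist of the rounded estimate and all messages entering or leaving $Q$. Let $\beta_Q$ be its length in bits. By Lemma 3,
$$\sum_Q\beta_Q\le72Nt\,(\rho+o(1)). \tag{13}$$
Each message or output row in $M_Q$ is a function of the measurements on one side of the cut and of the earlier messages in $M_Q$. The level sets of $M_Q$ are therefore product sets.

Call $(n,j)\in\mathcal A$ *separated* if $n$ and $j$ lie in different cells. Since $w^2-1\le K/2$, at least half the pairs are separated. In particular, there are at least $KN/4$ separated pairs.

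*Information.* Let $Q$ be the cell of $n$, and let $J_{nj}(\theta)$ be the Fisher information about $\theta_{nj}$ in $M_Q$. It equals the variance of the conditional mean, given $M_Q$, of the full-data score
$$\sum_{\tau\le t}\big[(C^{-1}s_\tau)_n(C^{-1}s_\tau)_j-(C^{-1})_{nj}\big].$$
Let $X_n$ be the measurement sequence of node $n$, scaled to unit variance. The score differs from the centered version of $X_n^TX_j/\sqrt\lambda$ by a centered i.i.d. sum of variance $O(\delta^2t)$. Every pair thus has $J_{nj}\le(t/\lambda)(1+O(\delta))$.

For a separated pair, apply Lemma 4 to $M_Q$ with $\eta=N\delta$. This gives the stronger bound
$$J_{nj}(\theta)\le\frac t\lambda\big(1-4^{-x_{nj}}+O(\delta)\big),\qquad x_{nj}=\frac{\mu_n^Q+\mu_j^Q}t .$$
Among the separated pairs with $n\in Q$, each $n$ occurs at most $K$ times, and each $j$ at most $w^2\le K$ times. Their exponents $x_{nj}$ therefore sum to at most $K\beta_Q/t$. By (13), the mean exponent over all separated pairs is at most $288\rho+o(1)$. By concavity, the mean information over separated pairs satisfies, uniformly in $\theta$,
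$$\bar J(\theta)\le\frac t\lambda\big(1-4^{-288\rho}+O(\delta)+o(1)\big). \tag{14}$$

*Risk.* Draw the $\theta_{nj}$ independently with density $\delta^{-1}\cos^2(\pi\theta_{nj}/(2\delta))$ on $[-\delta,\delta]$. This density has Fisher information $\pi^2/\delta^2$. The probabilities of the finitely many values of $M_Q$ are smooth in $\theta$. The van Trees inequality [20] then states that, for every smooth $\psi$ and every estimator $\hat\psi(M_Q)$,
$$E(\hat\psi-\psi(\theta))^2\ge\frac{(E[\partial\psi/\partial\theta_{nj}])^2}{E[J_{nj}]+\pi^2/\delta^2}.$$
Take $\psi=\Pi_{nj}$ and $\hat\psi=(\hat V_t\hat V_t^T)_{nj}$. The projector is smooth near $C_0$, and Lemma 1 gives $\partial\psi/\partial\theta_{nj}=(\lambda-1)^{-1}+O(\delta)$.

The error $e_t$ is at least the sum of these squared errors over $\mathcal A$. For the separated pairs, use (14) and the convexity of $1/x$. Since at least half the pairs are separated, letting $t\to\infty$ and then $\delta\to0$ bounds the prior average of $tE[e_t]$ below by
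$$\frac{\lambda K(N-K)}{(\lambda-1)^2}\Big(\frac12+\frac1{2(1-4^{-288\rho})}\Big).$$
The first factor is $\operatorname{tr}\Gamma_{\rm pca}(C_0)$, and the second equals the factor in (12). A supremum is at least an average, so (12) follows. ∎

The upper and lower bounds can now be compared. Fix $\kappa>1$, and consider real Gaussian signals whose covariance satisfies $g>0$ and $\lambda_1\le\kappa\lambda_N$. Define the *penalty* of a tracker as
$$\sup_{\mathcal C}\ \limsup_{t\to\infty}\ \sup_{C\in\mathcal C}\ \frac{tE[e_t]}{\operatorname{tr}\Gamma_{\rm pca}(C)},$$
where $\mathcal C$ ranges over compact sets of such covariances. Let $\Phi(B,P)$ be the infimum of the penalty over trackers with $q$-bit messages, $B_{\rm avg}\le B$, and $P_{\rm avg}\le P$.

**Corollary 1:** For $K\le N/2$, $\alpha\ge2$, and all $B,P>0$,
$$\frac1{2(4^{288\rho}-1)}\ \le\ \Phi(B,P)-1\ \le\ \frac{8\kappa^2}{2^{\rho/c_0}-1}.$$
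For $K=1$, the factor $\kappa^2$ can be dropped. Consequently, for every $\zeta>0$, the least $B$ and the least $P/P_0$ that permit penalty $1+\zeta$ are both
$$\Theta\Big(\frac{\sqrt K}q\log\Big(1+\frac1\zeta\Big)\Big),$$
with constants that depend only on $\kappa$. A single tracker attains both orders.

*Proof:* The lower bound follows from Theorem 3 with $1<\lambda<\kappa$ and the continuity of $\Gamma_{\rm pca}$.

For the upper bound, note that $D\preceq\lambda_1I\preceq\kappa C$ and $\lambda_1\le\kappa\lambda_j$. By (4) and the Gaussian form of (1), resolution $r$ has penalty at most $1+8\kappa^24^{-r}$. For $K=1$, it has penalty at most $1+4^{1-r}$.

If $\rho\ge c_0$, take $r=\lfloor\rho/c_0\rfloor$. Theorem 1 shows that the budgets are met, and $4^{-r}\le2^{-\rho/c_0}$.

If $\rho<c_0$, take $r=1$ and use only every $f$th slot, for both measurements and messages, where $f=\lceil c_0/\rho\rceil$. This divides the resources by $f$, so the budgets are met, and it multiplies the penalty by $f$. The penalty is then at most
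$$f(1+2\kappa^2)\le\frac{6\kappa^2c_0}\rho\le\frac{6\kappa^2}{2^{\rho/c_0}-1}.$$
Solving the two bounds for $\rho$ gives the last claim. ∎

## V. CONCLUSION

Single-timescale subspace tracking on a grid does not need average resources that grow with the network. In free space and on ideal links, $O(\sqrt K)$ bandwidth and power reproduce the asymptotic covariance of centralized PCA, given an eigengap and finite eighth moments. On finite-rate links, the $\sqrt K$ scaling and the exponential approach to centralized accuracy are optimal up to constants among trackers with fixed schedules, in the worst case over real Gaussian signals with bounded condition number and $K\le N/2$. The best constants, the dependence on the condition number for $K>1$, and the shortest possible transient remain open.

## REFERENCES

[1] M. Nokleby and W. U. Bajwa, "Resource tradeoffs in distributed subspace tracking over the wireless medium," in *Proc. IEEE GlobalSIP*, 2013.

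[2] L. Li, A. Scaglione, and J. H. Manton, "Distributed principal subspace estimation in wireless sensor networks," *IEEE J. Sel. Topics Signal Process.*, vol. 5, no. 4, 2011.

[3] E. Oja and J. Karhunen, "On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix," *J. Math. Anal. Appl.*, vol. 106, 1985.

[4] M. Nokleby, W. U. Bajwa, R. Calderbank, and B. Aazhang, "Toward resource-optimal consensus over the wireless medium," arXiv:1208.3251.

[5] Y.-A. Le Borgne, S. Raybaud, and G. Bontempi, "Distributed principal component analysis for wireless sensor networks," arXiv:1003.1967.

[6] A. Bertrand and M. Moonen, "Distributed adaptive eigenvector estimation of the sensor signal covariance matrix in a fully connected sensor network," in *Proc. IEEE ICASSP*, 2013.

[7] A. Giridhar and P. R. Kumar, "Computing and communicating functions over sensor networks," *IEEE J. Sel. Areas Commun.*, vol. 23, no. 4, 2005.

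[8] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, no. 4, 1992.

[9] T. Pham, A. Rinaldo, and P. Sarkar, "Streaming PCA: Averaging from a geometric perspective," arXiv:2609.23332.

[10] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. ACM STOC*, 2019.

[11] M. R. Rahmani, M. H. Yassaee, and M. R. Aref, "Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality," arXiv:2507.16953.

[12] T. W. Anderson, "Asymptotic theory for principal component analysis," *Ann. Math. Statist.*, vol. 34, no. 1, 1963.

[13] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[14] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," in *Proc. NIPS*, 2017.

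[15] J.-W. Hong and H. T. Kung, "I/O complexity: The red-blue pebble game," in *Proc. ACM STOC*, 1981.

[16] R. Thakur, R. Rabenseifner, and W. Gropp, "Optimization of collective communication operations in MPICH," *Int. J. High Perform. Comput. Appl.*, vol. 19, no. 1, 2005.

[17] H. Zhang, J. Li, K. Kara, D. Alistarh, J. Liu, and C. Zhang, "ZipML: Training linear models with end-to-end low precision, and a little bit of deep learning," in *Proc. ICML*, 2017.

[18] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[19] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, 2000.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
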